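# A Short Proof of Asymptotic Normality for Graph Double Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Khatami, Parikh, Chen, Roy and Salimi estimate direct and peer effects in a network by cross-fitting graph learners on a focal set of nodes. Their main theorem gives asymptotic normality, a variance estimator and confidence intervals. Its proof verifies nine conditions and then invokes the general theory of double machine learning. We give a short direct proof. Placing the treatment, exposure and outcome residuals in one matrix reduces the effect of the learners to a single second-moment computation, after which only least-squares algebra remains. The same argument covers a single network whose focal observations are dependent. We make explicit three bounds on which the original proof relies, and show by examples that none can be omitted.

**Keywords:** Causal Inference · Network Interference · Double Machine Learning · Cross-Fitting

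## 1 Introduction

In a social network, a unit's outcome responds to its own treatment and to the treatments of its neighbors. Both effects may be confounded by the covariates of the whole neighborhood. Khatami et al. (2025), henceforth KPCRS, adjust for this confounding with graph machine learning. Their main theorem (Theorem 5.2 of the arXiv version, whose numbering we use) justifies the resulting confidence intervals.

Their proof has two layers. The first checks nine conditions on the score, using first and second Gateaux derivatives, entrywise moment bounds and two eigenvalue calculations. The second consists of Theorems 3.1 and 3.2 and Corollary 3.1 of Chernozhukov et al. (2018), which do the probabilistic work and require i.i.d. observations.

We remove both layers. On each fold, the estimator is a function of one $2\times3$ matrix of residual cross-products. Every first-order error in that matrix is a block of a single sum of orthogonal terms. One bound on this sum therefore handles the score and the Jacobian, both effects, and both nuisance functions.

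**Contributions.**

1. We prove the theorem for the same estimator, moment exponent $q>4$ and nuisance rates, without using any result from the double machine learning (DML) literature.
2. We need the focal observations to be independent only given the covariates. The network model provides this, whereas the unconditional independence asserted by KPCRS can fail.
3. We identify three bounds that the original proof uses but its printed assumptions do not ensure, and give a counterexample for each.

Section 2 reviews related work. Sections 3 and 4 describe the model and the estimator. Section 5 states the theorem, Section 6 examines its conditions, and Section 7 concludes. The proof of the theorem is Appendix B.

## 2 Related Works

Regressing residuals on residuals goes back to Robinson (1988), and the variance estimator is the sandwich of White (1980). Chernozhukov et al. (2018) develop the cross-fitted theory. Their introduction explains the split of the error into an oracle term, centered cross terms and a product of nuisance errors, and we use this idea. Their theorem for partially linear regression concerns a scalar treatment and assumes bounded conditional variances. Newey and Robins (2018) study partially linear projections together with expected conditional covariances, a viewpoint close to our cross-product matrix.

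For structured data, Emmenegger and Bühlmann (2023) treat independent groups. On networks, Emmenegger et al. (2025) exclude training units that are dependent on the evaluation fold. Balkus et al. (2026) study cross-fitting that ignores correlation between units.

The closest works in technique are the short direct analyses of debiased estimators. Kennedy (2022, Lemma 1) presents the conditional Chebyshev argument for sample splitting. Shah and Peters (2020) control products of regression residuals by conditioning on the whole covariate sample. Our Step 1 combines these two devices. Chernozhukov, Newey and Singh (2023) give a simple general theorem for scalar linear functionals of i.i.d. data, with bounded conditional variance and a bounded Riesz representer.

These three results do not give the theorem of KPCRS as they stand. That theorem involves an estimated matrix Jacobian and assumes only unconditional moments, and we know of no proof of it besides the original. Our ingredients are standard. The simplification lies in applying one inequality to the whole residual matrix, so that no term-by-term analysis is needed.

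## 3 Causal Inference and Networks

We write $|\cdot|$ for the Euclidean or Frobenius norm and $N=n_f$ for the number of observations. For an array $(a_i)_{i\le N}$, put

$$\langle a\rangle=\frac1N\sum_{i=1}^N a_i,\qquad \|a\|_p=\langle|a|^p\rangle^{1/p}.$$

All laws and parameters may depend on $n$, and $N\to\infty$ as $n\to\infty$.

### 3.1 Formal Setup and Assumptions

Let $\mathcal A$ be the adjacency matrix of a fixed undirected network, and let $\bar{\mathbb N}_j$ consist of node $j$ and its neighbors. The model of KPCRS, with constant effects, is

$$\mathbf T=m_0(\mathcal X)+\epsilon^T,\qquad \mathbf Y=\theta_0\mathbf T+\alpha_0\mathcal A\mathbf T+g(\mathcal X)+\epsilon^Y,\tag{1}$$

where $\mathbb E[\epsilon^T\mid\mathcal X]=0$ and $\mathbb E[\epsilon^Y\mid\mathcal X,\mathbf T]=0$. Write $\ell_0=\mathbb E[\mathbf Y\mid\mathcal X]$.

**Estimand.** The target is $\zeta_0=(\theta_0,\alpha_0)^\top$, the average direct and peer effects.

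Observation $W_i$ contains an outcome $Y_i\in\mathbb R^r$ and a matrix $S_i\in\mathbb R^{r\times2}$ whose columns are the treatment and the exposure. This notation covers two sampling schemes.

**Scheme I (independent observations).** The $W_i$ are independent. Each has its own block of covariates $X_i$ and obeys the outcome equation in (1). KPCRS carry out their proof in this scheme: they treat the $W_i$ as a random sample of a vector-valued $W=(\mathcal X,\mathbf T,\mathbf Y)$, for which $S=[\mathbf T,\mathcal A\mathbf T]$. Independent focal neighborhoods, with $r=1$, are another instance.

**Scheme II (one network).** The observations are indexed by a *focal set*, a maximal set of nodes whose sets $\bar{\mathbb N}_i$ are disjoint. Here $W_i$ consists of $Y_i$, the treatments on $\bar{\mathbb N}_i$ and any covariates, and $S_i=(T_i,(\mathcal A\mathbf T)_i)$.

We read the exogeneity assumption of KPCRS as mutual independence in their causal graph:

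- The $X_j$ are independent.
- Given $\mathcal X$, the $T_j$ are independent, and the law of $T_j$ depends only on the covariates on $\bar{\mathbb N}_j$.
- Given $(\mathcal X,\mathbf T)$, the $Y_j$ are independent, and the law of $Y_j$ depends only on the covariates and treatments on $\bar{\mathbb N}_j$.

The network has $n$ nodes and maximum degree at most $\sqrt n-1$. KPCRS also ask that the degree distribution be preserved as $n$ grows. We use this only in the following form: any $o(n)$ nodes have total degree $o(n)$. This holds whenever the degree distribution converges together with its finite mean.

From now on, $\mathcal X=(X_j)_j$ denotes all the covariates in the sample. Define the $r\times3$ *residual matrix*

$$R_i=[S_i,Y_i]-\mathbb E\big([S_i,Y_i]\mid\mathcal X\big),$$

and let $D_i$ be its first two columns.

**Assumptions.** The proof uses only three properties of the model.

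- **A.1 Partial linearity.** $Y_i=S_i\zeta_0+g_i(\mathcal X)+\epsilon_i$, with $\mathbb E[\epsilon_i\mid\mathcal X,S_i]=0$.
- **A.2 Conditional independence.** Given $\mathcal X$, the $W_i$ are independent.
- **A.3 Locality.** The $X_j$ are independent. The law of $R_i$ given $\mathcal X$ depends only on $(X_j)_{j\in\mathbb B_i}$, where each $j$ lies in at most $\kappa=o(N)$ of the nonrandom sets $\mathbb B_i$.

**Proposition 3.1.** *Schemes I and II both satisfy A.1–A.3.*

Appendix A gives the proof. Conditioning is needed in Scheme II. On a path $u-a-b-v$, both $u$ and $v$ can be focal, yet their exposures $T_a$ and $T_b$ both depend on $X_a$.

## 4 Method

Fix $K\ge2$. As in KPCRS, split the observations uniformly at random, independently of the data, into folds $I_1,\dots,I_K$ of size $N/K$. Let $\langle\cdot\rangle_k$ denote the average over $I_k$.

The fit $\hat\eta_k=(\hat m_k,\hat\ell_k)$ is trained on the observations outside $I_k$. It may also use $\mathcal X$ and independent random seeds. For $i\in I_k$, let $\hat R_i$ consist of the rows of

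$$\big[\,\mathbf T-\hat m_k,\ \ \mathcal A(\mathbf T-\hat m_k),\ \ \mathbf Y-\hat\ell_k\,\big]$$

that belong to observation $i$, and let $\hat D_i$ be its first two columns. With $w(\zeta)=(-\zeta^\top,1)^\top$, the score of KPCRS and its derivative in $\zeta$ are

$$\psi(W_i;\zeta,\hat\eta_k)=\hat D_i^\top\hat R_i\,w(\zeta),\qquad \psi_a(W_i;\hat\eta_k)=-\hat D_i^\top\hat D_i .$$

**Putting Everything Together.** The estimator is defined by

$$\langle\hat D^\top\hat R\rangle_k\,w(\hat\zeta_k)=0,\qquad \tilde\zeta=\frac1K\sum_{k=1}^K\hat\zeta_k.\tag{2}$$

With $\hat\psi_i=\hat D_i^\top\hat R_i\,w(\tilde\zeta)$ and $\hat J_0=-\langle\hat D^\top\hat D\rangle$, its estimated variance is

$$\hat\sigma^2=\hat J_0^{-1}\langle\hat\psi\hat\psi^\top\rangle\hat J_0^{-1}.$$

These quantities may be defined arbitrarily when a matrix to be inverted is singular.

## 5 Theory

The population counterparts are

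$$\psi_i=D_i^\top\epsilon_i,\qquad G=-J_0=\mathbb E\langle D^\top D\rangle,\qquad \Omega=\mathbb E\langle\psi\psi^\top\rangle,\qquad \sigma^2=J_0^{-1}\Omega J_0^{-1}.$$

The nuisance errors are $H_i=\hat R_i-R_i$, with first two columns $F_i=\hat D_i-D_i$. Let $\mathbb E_k$ denote expectation given the partition and the information used to train $\hat\eta_k$, and put

$$\|a\|_{k,p}=\big(\mathbb E_k\langle|a|^p\rangle_k\big)^{1/p}.$$

For an i.i.d. sample and a learner trained only on the other folds, this is the norm $\|\cdot\|_{P,p}$ of KPCRS.

**Assumption 5.1 (Regularity Conditions).** There are constants $q>4$ and $C,c_0>0$, and a sequence $\delta_n\to0$, such that:

1. $\mathbb E\langle|R|^q\rangle\le C^q$.
2. $G\succeq c_0I$.
3. For each $k$, with probability tending to one,
$$\|H\|_{k,q}\le C,\qquad \|H\|_{k,2}\le\delta_n,\qquad \|F\|_{k,2}\|H\|_{k,2}\le\delta_nN^{-1/2}.$$

**Theorem 5.2.** *Under A.1–A.3 and Assumption 5.1,*

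$$\sqrt N(\tilde\zeta-\zeta_0)=-J_0^{-1}\sqrt N\langle\psi\rangle+o_P(1)=O_P(1),\qquad \hat\sigma^2=\sigma^2+o_P(1).$$

*Moreover:*

*(a) If $\sigma^2$ is constant in $n$, or converges, then $\sqrt N(\tilde\zeta-\zeta_0)\rightsquigarrow\mathcal N(0,\lim\sigma^2)$.*

*(b) If the eigenvalues of $\sigma^2$ are bounded away from zero, then $\sigma^{-1}\sqrt N(\tilde\zeta-\zeta_0)\rightsquigarrow\mathcal N(0,I)$.*

*(c) If $(\sigma^2)_{jj}$ is bounded away from zero, then for each $a\in(0,1)$ the interval*

$$\Big[\tilde\zeta_j\pm\Phi^{-1}(1-a/2)\sqrt{(\hat\sigma^2)_{jj}/N}\Big]$$

*contains $\zeta_{0,j}$ with probability tending to $1-a$.*

Appendix B gives the proof. Since the sequence of laws is arbitrary, the conclusions hold uniformly over any class on which the assumptions hold uniformly.

To compare hypotheses, we recall the part of Assumption 5.1 of KPCRS that we need. It requires

$$\|\epsilon^T\|_{P,q}\le C,\qquad \|\mathbf Y\|_{P,q}\le C,\qquad \|\epsilon^T\|_{P,2}\ge c>0,$$

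and that $\epsilon^T$ not be an eigenvector of $\mathcal A$. It also requires, with probability tending to one, that $\|\hat\eta-\eta_0\|_{P,q}\le C$, that $\|\hat\eta-\eta_0\|_{P,2}\le\delta_n$, and that

$$\|\hat m-m_0\|_{P,2}\big(\|\hat m-m_0\|_{P,2}+\|\hat\ell-\ell_0\|_{P,2}\big)\le\delta_nN^{-1/2}.$$

Their proof further uses a constant $C_{\mathcal A}$ with $|\mathcal Av|\le C_{\mathcal A}|v|$ for all $v$.

**Proposition 5.3.** *For a random sample of $W$, these conditions imply items 1 and 3 of Assumption 5.1, with $C$ and $\delta_n$ multiplied by constants. They also imply that $G$ is positive definite, so item 2 holds if the law of $W$ does not change with $n$.*

Appendix C gives the proof. For a changing law, item 2 is the lower bound in item 5 of their Condition Set 1. The variance bounds in (b) and (c) follow from item 4 of their Condition Set 2, which reads $\Omega\succeq c_0I$. In their setting, Theorem 5.2 thus asks for nothing beyond what the original proof uses.

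## 6 Analysis of the Conditions

The original proof relies on three bounds that are uniform in $n$: a lower bound on $G$, the upper bound $C_{\mathcal A}$, and a lower bound on the variance. KPCRS treat these as consequences of their assumptions. The examples below show that they are not, and that the statement can fail when any one is missing. Nothing in this section is used to prove Theorem 5.2.

**Setup.** Each example is a random sample of $W$ with no covariates and with $\zeta_0=0$ and $m_0=\ell_0=0$. Write $V=\epsilon^T=\mathbf T$ and $U=\epsilon^Y=\mathbf Y$. In each example:

- $U$ and $V$ have bounded $q$-th moments and are almost surely not eigenvectors of $\mathcal A$.
- $\|V\|_{P,2}$ and $\|U^\top V\|_{P,2}$ are bounded below.
- The printed nuisance rates hold.

The one remaining printed condition is $\mathbb E[V^\top\mathcal AV]\ge c$. It fails on every graph without loops when the treatment errors are independent, and we never use it. To meet it in the examples, replace $\mathcal A$ by $\mathcal A+I$. This adds the first regressor to the second, and leaves the eigenvectors, $\tilde\alpha$, $(\sigma^2)_{22}$ and $(\hat\sigma^2)_{22}$ unchanged.

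**Degenerating Jacobian.** Take an edge $\{1,2\}$ and an isolated node $3$, with exact nuisance fits. Let all errors be independent centered normals of variance $1$, except that $V_1$ and $V_2$ have variance $1/N$.

Given the treatments and folds, $\tilde\alpha$ is centered normal with variance at least $1/(K^2Q)$, where $Q$ is the sum of $|\mathcal AV|^2$ over the first fold. Since $\mathbb EQ=2/K$, the estimator is inconsistent.

**Uncontrolled exposure error.** Take an edge, a disjoint clique of degree $d=\lfloor\sqrt n\rfloor-2$, and isolated nodes, with $N\sim n$. Let the errors be independent standard normals on the edge and zero elsewhere. Then $G=\Omega=2I$.

Let $u$ be a unit vector that is constant on the clique and zero elsewhere. Take $\hat m=u/d$ and $\hat\ell=0$, so that $\mathcal A\hat m=u$. The score at $\zeta_0$ is unaffected, but $\langle\hat D^\top\hat D\rangle_k\to\operatorname{diag}(2,3)$ in probability. Hence $\sqrt N\tilde\alpha\rightsquigarrow\mathcal N(0,2/9)$, although $(\sigma^2)_{22}=1/2$.

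Our item 3 excludes this example by measuring the exposure error itself, so we need no bound on $C_{\mathcal A}$.

**Zero variance.** Take the path $1-2-3$ and independent uniform signs $V_1,V_2,V_3,\xi$. Put $U_1=U_3=0$ and $U_2=\xi\,\mathbf 1\{V_1+V_3=0\}$. Then $U^\top\mathcal AV=0$, $G=\operatorname{diag}(3,4)$ and $(\sigma^2)_{22}=0$.

Take $\hat m=\hat\ell=\varepsilon\mathbf 1$ with $\varepsilon=N^{-1/3}$. At $\zeta_0$, the first coordinate of the score has fold average $O_P(N^{-1/2})$, and the second coordinate equals

$$4\varepsilon^2-\varepsilon\mathbf 1^\top\mathcal A(U+V).$$

Since $\langle\hat D^\top\hat D\rangle_k=G+O_P(N^{-1/2})$, we get $\tilde\theta=O_P(N^{-1/2})$ and $\tilde\alpha=N^{-2/3}(1+o_P(1))$. All variables are bounded, so the second coordinate of $\hat J_0^{-1}\hat\psi_i$ is $O_P(\varepsilon)$ uniformly in $i$. The interval for $\alpha_0=0$ therefore has width $O_P(N^{-5/6})$, and its coverage tends to zero.

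## 7 Conclusions and Broader Impacts

Graph DML is asymptotically equivalent to least squares on the true residuals, and one matrix inequality shows this. For applications, it is useful that dependence between focal neighborhoods through shared covariates leaves the sandwich intervals valid. As in KPCRS, the learning rates are assumed. On a single network they must hold at the held-out nodes, exposures included, and establishing them for a particular graph neural network is a separate problem.

## References

- Balkus, S. V., Laith, H., and Hejazi, N. S. (2026). On the use of cross-fitting in causal machine learning with correlated units. arXiv:2601.10899.
- Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68.
- Chernozhukov, V., Newey, W. K., and Singh, R. (2023). A simple and general debiased machine learning theorem with finite-sample guarantees. *Biometrika*. arXiv:2105.15197.
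- Emmenegger, C. and Bühlmann, P. (2023). Plug-in machine learning for partially linear mixed-effects models with repeated measurements. *Scandinavian Journal of Statistics*. arXiv:2108.13657.
- Emmenegger, C., Spohn, M.-L., Elmer, T., and Bühlmann, P. (2025). Treatment effect estimation with observational network data using machine learning. *Journal of Causal Inference*. arXiv:2206.14591.
- Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.
- Khatami, S. B., Parikh, H., Chen, H., Roy, S., and Salimi, B. (2025). Graph machine learning based doubly robust estimator for network causal effects. *AISTATS*, PMLR 258:4366–4374. arXiv:2403.11332.
- Madiman, M. and Barron, A. (2007). Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory*, 53(7):2317–2329.
- Newey, W. K. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
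- Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica*, 56(4):931–954.
- Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics*, 48(3):1514–1538.
- White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica*, 48(4):817–838.

## Appendix A: Proof of Proposition 3.1

In Scheme I, conditioning on all the covariates preserves independence and gives $W_i$ its law given $X_i$. So A.1–A.3 hold with $\mathbb B_i=\{i\}$ and $\kappa=1$.

In Scheme II, A.1 follows from (1). Given $\mathcal X$, the pairs $(\mathbf T_{\bar{\mathbb N}_i},Y_i)$ involve disjoint sets of independent treatments, and each $Y_i$ is drawn independently from a law depending only on its own set. This gives A.2.

The conditional law of the $i$-th pair, and hence of $R_i$, depends only on the covariates in

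$$\mathbb B_i=\{j:\bar{\mathbb N}_j\cap\bar{\mathbb N}_i\ne\emptyset\}.$$

Each $\bar{\mathbb N}_j$ has at most $\sqrt n$ elements, so it meets at most $\sqrt n$ of the disjoint focal neighborhoods. Thus $\kappa\le\sqrt n$.

Suppose $N=o(n)$ along a subsequence. Two applications of the degree condition show that only $o(n)$ nodes lie within distance two of the focal set. By maximality all $n$ nodes do, a contradiction. Hence $\liminf N/n>0$ and $\kappa=o(N)$. ∎

## Appendix B: Proof of Theorem 5.2

Put $w=w(\zeta_0)$. By A.1,

$$R_iw=\epsilon_i,\qquad \psi_i=D_i^\top R_iw,\qquad \mathbb E[\psi_i\mid\mathcal X]=0.$$

Thus $G\zeta_0$ is the last column of $\mathbb E\langle D^\top R\rangle$, which gives $|\zeta_0|\le C^2/c_0$. Since $|\psi_i|\le|w||R_i|^2$, the quantities $\mathbb E\langle|\psi|^{q/2}\rangle$, $\Omega$, $G$ and $G^{-1}$ are all bounded. It suffices to prove each conclusion along some further subsequence of every subsequence, so we may assume that $G$ and $\Omega$ converge.

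We need the following facts about the true residuals.

**Lemma B.1.** *For each $k$,*

$$\langle D^\top D\rangle_k=G+o_P(1),\qquad \langle\psi\psi^\top\rangle=\Omega+o_P(1),$$

$$\langle\psi\rangle_k=O_P(N^{-1/2}),\qquad \sqrt N\langle\psi\rangle\rightsquigarrow\mathcal N(0,\lim\Omega).$$

The lemma does not involve the learners. For a random sample from a fixed law, it is the ordinary law of large numbers and central limit theorem. Section B.2 proves it in general.

### B.1 The main argument

**Step 1: removing the learners.** Fix $k$ and work on the event in item 3, which is determined by the training information. We have

$$\hat D_i^\top\hat R_i-D_i^\top R_i=D_i^\top H_i+F_i^\top R_i+F_i^\top H_i.\tag{3}$$

The first term on the right is a block of $R_i^\top H_i$, and the second is a block of its transpose.

Condition on $\mathcal X$, the partition, the seeds and the observations outside $I_k$. For $i\in I_k$, the $H_i$ are then fixed, while the $R_i$ are centered and, by A.2, independent. The matrices $R_i^\top H_i$ are therefore orthogonal in $L^2$. The tower property and Cauchy–Schwarz give

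$$\mathbb E_k\big|\langle R^\top H\rangle_k\big|^2=\frac KN\,\mathbb E_k\big\langle|R^\top H|^2\big\rangle_k\le\frac KN\|R\|_{k,4}^2\|H\|_{k,4}^2 .$$

Together with (3), this yields

$$\sqrt N\,\mathbb E_k\big|\langle\hat D^\top\hat R-D^\top R\rangle_k\big|\le2\sqrt K\,\|R\|_{k,4}\|H\|_{k,4}+\sqrt N\,\|F\|_{k,2}\|H\|_{k,2}.\tag{4}$$

The last term is at most $\delta_n$. Also $\|R\|_{k,4}=O_P(1)$, because its fourth power has mean at most $C^4$. Hölder's inequality between the exponents $2$ and $q$ gives

$$\|H\|_{k,4}\le\delta_n^\gamma C^{1-\gamma}\to0,\qquad \gamma=\frac{q-4}{2(q-2)}.$$

Applying the conditional Markov inequality to (4) and to this bound, for each of the $K$ folds, we obtain

$$\langle\hat D^\top\hat R\rangle_k=\langle D^\top R\rangle_k+o_P(N^{-1/2}),\qquad \|H\|_4=o_P(1).\tag{5}$$

**Step 2: the estimator.** By Lemma B.1, the first two columns of the matrix equation in (5) give $\langle\hat D^\top\hat D\rangle_k=G+o_P(1)$. Multiplying the same equation by $w$ and using (2) gives

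$$\langle\hat D^\top\hat D\rangle_k(\hat\zeta_k-\zeta_0)=\langle\hat D^\top\hat R\rangle_kw=\langle\psi\rangle_k+o_P(N^{-1/2}).$$

Since $G\succeq c_0I$ and $\langle\psi\rangle_k=O_P(N^{-1/2})$, we can solve and average over $k$:

$$\tilde\zeta-\zeta_0=G^{-1}\langle\psi\rangle+o_P(N^{-1/2}).\tag{6}$$

**Step 3: the variance.** By (3) and Cauchy–Schwarz for empirical averages,

$$\|\hat\psi-\psi\|_2\le|w(\tilde\zeta)|\,\|H\|_4\big(2\|R\|_4+\|H\|_4\big)+|\tilde\zeta-\zeta_0|\,\|R\|_4^2.$$

This is $o_P(1)$ by (5), (6) and $\|R\|_4=O_P(1)$. Consequently,

$$\big|\langle\hat\psi\hat\psi^\top-\psi\psi^\top\rangle\big|\le\|\hat\psi-\psi\|_2\big(2\|\psi\|_2+\|\hat\psi-\psi\|_2\big)=o_P(1).$$

Step 2 gives $\hat J_0=-G+o_P(1)$, so Lemma B.1 yields $\hat\sigma^2=\sigma^2+o_P(1)$. Statements (a)–(c) now follow from (6), Lemma B.1 and Slutsky's theorem. ∎

### B.2 Proof of Lemma B.1

**Averages.** Let $h_i$ be a real function of $R_i$, with $\mathbb E\langle|h|^s\rangle$ bounded for some $s>1$. We claim that

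$$\mathbb E\big|\langle h\rangle_k-\mathbb E\langle h\rangle\big|\to0.\tag{7}$$

Truncating $h_i$ at level $L$ changes the left side by $O(L^{1-s})$, uniformly in $n$. We may therefore assume $|h_i|\le L$. With $f_i=\mathbb E[h_i\mid\mathcal X]$, write

$$\langle h\rangle_k-\mathbb E\langle h\rangle=\big(\langle h\rangle_k-\langle h\rangle\big)+\langle h-f\rangle+\langle f-\mathbb Ef\rangle.$$

The first term has mean square at most $KL^2/N$, since $I_k$ is a simple random sample. The second has mean square at most $L^2/N$, by A.2.

For the third we use the variance drop inequality (see Madiman and Barron, 2007), which has the following short proof. Let

$$\Delta_j=\mathbb E[\,\cdot\mid X_1,\dots,X_j]-\mathbb E[\,\cdot\mid X_1,\dots,X_{j-1}].$$

By A.3, $\Delta_jf_i=0$ unless $j\in\mathbb B_i$. Orthogonality of martingale differences and Cauchy–Schwarz give

$$\operatorname{Var}\sum_if_i=\sum_j\mathbb E\Big(\sum_i\Delta_jf_i\Big)^2\le\kappa\sum_{i,j}\mathbb E(\Delta_jf_i)^2=\kappa\sum_i\operatorname{Var}f_i.$$

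So the third term has mean square at most $\kappa L^2/N\to0$, which proves (7).

Apply (7) with $s=q/4$ to the entries of $D_i^\top D_i$ and of $\psi_i\psi_i^\top$, averaging over $k$ for the latter. This proves the first two assertions, with convergence in $L^1$. The third follows from $\mathbb E|\langle\psi\rangle_k|^2=(K/N)\operatorname{tr}\Omega$.

**Normal limit.** We run Lyapunov's argument conditionally on $\mathcal X$. Fix $t\in\mathbb R^2$, write $\iota=\sqrt{-1}$, and put

$$\xi_i=t^\top\psi_i/\sqrt N,\qquad \tau_i=\mathbb E[\xi_i^2\mid\mathcal X],\qquad p=\min(q/2,3)>2.$$

For real $x$ and $y\ge0$, we have $|e^{\iota x}-1-\iota x+x^2/2|\le|x|^p$ and $|e^{-y}-1+y|\le y^{p/2}$. Together with Jensen's inequality, these give

$$\big|\mathbb E[e^{\iota\xi_i}\mid\mathcal X]-e^{-\tau_i/2}\big|\le2\,\mathbb E\big[|\xi_i|^p\mid\mathcal X\big].$$

For numbers in the unit disc, $|\prod a_i-\prod b_i|\le\sum|a_i-b_i|$. Hence A.2 yields

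$$\big|\mathbb Ee^{\iota\sum_i\xi_i}-e^{-t^\top\Omega t/2}\big|\le2\sum_i\mathbb E|\xi_i|^p+\frac12\,\mathbb E\Big|\sum_i\tau_i-t^\top\Omega t\Big|.$$

The first term is $O(N^{1-p/2})$. The second tends to zero because $\sum_i\tau_i=t^\top\mathbb E[\langle\psi\psi^\top\rangle\mid\mathcal X]\,t$ and $\langle\psi\psi^\top\rangle-\Omega\to0$ in $L^1$. Lévy's continuity theorem gives the last assertion. ∎
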